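# One Bit per Row: The Limit of Smooth and Low-Order Maps for Permutation Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rook optimizer needs the marginals of a Gibbs law over $n\times n$ permutation matrices, and substitutes a fractional-Bethe map whose accuracy is proved only near the zero score. We determine how accurate a substitute can be over all scores, measuring error by Kullback–Leibler divergence summed over rows. As $n\to\infty$, the best possible worst case is one bit per row for two classes of maps: those that are $L$-Lipschitz with $1\le L=o(n)$, and those invariant under $k$-dimensional Weisfeiler–Leman refinement with $2\le k\le c\log n$, for a small constant $c$. The second class contains the Sinkhorn and Rook maps and every correction built from entrywise functions and matrix products. One map attains the limit in both classes. With the fractional coefficient fixed at $-1/2$, the loss never exceeds $n\log 2$. Rescaling the score by $1+O(1/n)$ gives this map Rook's local orders of accuracy and adds only $\log n$ to the bound, whereas Rook's own worst-case loss is $\Omega(n^2)$.

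## 1. Introduction

An optimizer for doubly stochastic routing blocks uses the gradient of a matching potential, not its value. For a score $S\in\mathbb R^{n\times n}$, with the temperature absorbed into $S$, the exact potential and its gradient are

$$\Psi(S)=\log\sum_{P\in\mathcal P_n}e^{\langle S,P\rangle}=\log\operatorname{per}(e^S),\qquad M(S)=\nabla\Psi(S)\in\mathcal B_n,\tag{1}$$

where $\mathcal P_n$ is the set of permutation matrices and $\mathcal B_n$ is its convex hull. Rook [3] replaces $M$ by a fractional-Bethe map with coefficient $\gamma_n=-(n-1)/n$. Its accuracy theorem covers a ball of Frobenius radius less than $1/3$, while the optimizer evaluates the map at scores of norm $n$. This leaves open what can be guaranteed far from zero, and how much a better coefficient, a spectral correction or a learned equivariant map could add.

We answer both questions for the worst-case relative entropy at large width. Our contributions are a computable error certificate for the coefficient $-1/2$, which never exceeds one bit per row (Section 3); matching lower bounds for Lipschitz maps and for symmetric maps of up to logarithmic order, the latter on the normalized scores that Rook uses (Section 4); and a map that combines the global guarantee with Rook's local orders of accuracy (Section 5). The lower bounds are unconditional and place no limit on running time. They apply to the two classes defined in Section 2. Complete proofs are in the appendices.

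## 2. A worst-case loss for routing maps

Throughout, $n\ge2$, logarithms are natural, scalar functions act on matrices entrywise, and $h(t)=-t\log t-(1-t)\log(1-t)$. Write $U=\mathbf 1\mathbf 1^\top/n$ and $\Pi S=(I-U)S(I-U)$. Then $M(S)=M(\Pi S)$. A score is *normalized* if $S=\Pi S$ and $\|S\|_F=n$. These are the tangent scores of unit RMS to which Rook applies its map.

A *marginal map* $R$ sends scores to row-stochastic matrices. Its worst-case loss is

$$\mathcal L(R)=\sup_S D\big(M(S)\,\|\,R(S)\big),\qquad D(X\|Y)=\sum_{ij}X_{ij}\log\frac{X_{ij}}{Y_{ij}}.\tag{2}$$

Thus $D$ is the excess cross-entropy of predicting each row's destination from $R(S)$, and a loss of $n\log2$ is one bit per row.

For $\gamma\in[-1,0]$ the fractional entropy of Chertkov and Yedidia [7] is

$$H_\gamma(B)=-\sum_{ij}B_{ij}\log B_{ij}-\gamma\sum_{ij}(1-B_{ij})\log(1-B_{ij}).$$

For $\gamma>-1$ put $R_\gamma(S)=\arg\max_{B\in\mathcal B_n}\{\langle S,B\rangle+H_\gamma(B)\}$. The Sinkhorn map is $R_0$ and the Rook map is $R_{\gamma_n}$.

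Our first class consists of the maps that are $L$-Lipschitz in the Frobenius norm. The second consists of the maps that treat indices symmetrically and examine only a few at a time.

To define it, let $\Omega$ be the disjoint union of the row and column indices, and fix $k\ge2$. The initial color $\chi_0(\mathbf u)$ of a tuple $\mathbf u\in\Omega^k$ records which coordinates are rows, which coordinates coincide, and the score between each row coordinate and each column coordinate. Weisfeiler–Leman refinement [5] sets

$$\chi_{t+1}(\mathbf u)=\Big(\chi_t(\mathbf u),\ \big\{\!\!\big\{\big(\chi_t(\mathbf u[1\leftarrow w]),\dots,\chi_t(\mathbf u[k\leftarrow w])\big):w\in\Omega\big\}\!\!\big\}\Big),\tag{3}$$

where double braces denote a multiset and $\mathbf u[a\leftarrow w]$ replaces coordinate $a$ by $w$. The *$k$-type* of the entry $(i,j)$ of $S$ is the color sequence of $(i,j,\dots,j)$. A matrix-valued map $R$ has *order $k$* if $R(S)_{ij}=R(S')_{i'j'}$ whenever the two entries have the same $k$-type. Continuity is not required.

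Order 2 already includes everything built from $S$ by entrywise functions, row and column sums, transposes, matrix products and limits (Appendix C). The polar factor is one example. The classes grow with $k$, and order $k$ includes tensor formulas and equivariant networks of any depth that use at most $k+1$ index variables [5, 10].

**Proposition 1 (Regularity of fractional maps)** *For $\gamma\in(-1,0]$, the matrix $R_\gamma(S)$ is unique and positive. The map $R_\gamma$ is $\frac1{2(1+\gamma)}$-Lipschitz and has order 2. The iteration $B_0=U$, $B_{t+1}=R_0\big(S+\gamma\log(1-B_t)\big)$ satisfies $D(R_\gamma(S)\|B_t)\le|\gamma|^t\,n\log n$.*

In particular $R_{-1/2}$ is 1-Lipschitz, and each exact Sinkhorn solve halves the bound on its solver error.

## 3. One bit per row at one fixed coefficient

For a probability vector $b$, put $r(b)=\min\{\frac12,\,1-\max_jb_j\}$. We write $B_i$ for row $i$ of $B$.

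**Theorem 2 (Global error certificate)** *For every $n\ge2$ and every score $S$, the matrix $B=R_{-1/2}(S)$ satisfies*

$$\boxed{D\big(M(S)\,\|\,B\big)\ \le\ \sum_{i=1}^nh\big(r(B_i)\big)\ \le\ n\log2.}\tag{4}$$

The middle term is computed from the output alone, and it tends to zero as $B$ approaches a permutation. By Pinsker's inequality in each row, it also bounds $\|M(S)-B\|_F^2$.

The proof bounds $\Psi(S)$ from below at $B$ and from above at $M(S)$. At $\gamma=-1/2$ the optimality condition for $B$ turns this comparison into a bound on $D(M(S)\|B)$ with one term per row. The main step is a sharp inequality for that term, valid for two unrelated probability vectors (Lemma 8).

## 4. The smoothness and symmetry barriers

A long cycle has exactly two perfect matchings, so one binary decision determines the destination of every row. A map that cannot make this decision pays for it once per row. A smooth map cannot make it, because a small change in the scores reverses the decision.

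**Theorem 3 (Smoothness barrier)** *If $1\le L\le n/3$, every $L$-Lipschitz marginal map satisfies*

$$\mathcal L(R)\ \ge\ n\log2-5L\log(n/L).\tag{5}$$

For discontinuous maps we hide the decision instead. We insert small gadgets into the cycle whose permanents depend on a parity that refinement cannot detect.

**Theorem 4 (Symmetry barrier)** *There is an absolute constant $C$ such that the following hold for all $n,k\ge2$.*

*(i) Every marginal map $R$ of order $k$ has a normalized score $S$ with*

$$D\big(M(S)\,\|\,R(S)\big)\ \ge\ n\log2-2^{Ck}\log n.\tag{6}$$

*(ii) Suppose $n\ge2^{Ck}$. Let $d$ be a matrix-valued map of order $k$ with $\|d(S)\|_F=1$ on normalized scores. Then some normalized score $S$ has*

$$\cos\big(d(S),\,M(S)-M(-S)\big)\ \le\ 2^{-1/2}+Cn^{-3/8}.$$

Part (ii) concerns the signed direction that the optimizer follows. The fidelity study in [3] reports a minimum cosine of 0.983 on its test scores at widths up to 8. No map of bounded order can guarantee a comparable value at all widths.

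Proposition 1 and Theorems 2–4 together determine the minimax loss.

**Corollary 5 (Minimax loss)** *There is an absolute constant $c>0$ with the following property. Let $\mathcal C_n$ be either the $L$-Lipschitz marginal maps with $1\le L=o(n)$, or the marginal maps of order $k$ with $2\le k\le c\log n$. Then, as $n\to\infty$,*

$$\boxed{\inf_{R\in\mathcal C_n}\mathcal L(R)=(1-o(1))\,n\log2.}\tag{7}$$

*The map $R_{-1/2}$ attains this value asymptotically. For fixed $L$ or fixed $k$, its loss is within $O(\log n)$ of the infimum.*

The condition $L=o(n)$ is necessary. Since $\mathcal P_n$ has diameter $\sqrt{2n}$, the covariance $\nabla^2\Psi$ has norm at most $n/2$. For $\alpha\in[0,1]$, the mixture $(1-\alpha)R_{-1/2}+\alpha M$ is therefore $(1+\alpha n/2)$-Lipschitz, and by convexity of $D$ it loses at most $(1-\alpha)n\log2$.

## 5. A curvature-matched map and its guarantees

Rook selects $\gamma_n$ by matching the derivative of $M$ at zero with the temperature held fixed. The same derivative can be matched by holding $\gamma=-1/2$ and adjusting the temperature:

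$$R^\star(S)=R_{-1/2}(\beta_nS),\qquad\beta_n=\frac{n(n-3/2)}{(n-1)^2}=1+\frac{n-2}{2(n-1)^2}.\tag{8}$$

**Proposition 6 (Local and global accuracy together)** *The map $R^\star$ has order 2, is $\frac98$-Lipschitz, and satisfies $\mathcal L(R^\star)\le n\log2+\log n$. For fixed $n$, as $S\to0$,*

$$\|M(S)-R^\star(S)\|_F=O(\|S\|_F^2),\qquad\big\|\{M(S)-M(-S)\}-\{R^\star(S)-R^\star(-S)\}\big\|_F=O(\|S\|_F^3).$$

*In contrast, $\mathcal L(R_{\gamma_n})\ge(n-1)(n/8-1)$.*

The two local orders are the ones proved for Rook in [3, Theorem 4]. Requiring them therefore costs only $O(\log n)$ in worst-case loss among maps of any fixed order.

## 6. Related work

Most guarantees for Bethe approximations concern the value $\Psi$. Gurvits [11], building on Schrijver [19], proved the lower bound that we use. Vontobel [20] proved that the Bethe entropy is concave. Anari and Rezaei [2] extended the random-order entropy method [18] to obtain the sharp ratio $2^{n/2}$, and showed that $\gamma=-1/2$ bounds the permanent from above. Recent deterministic algorithms improve the ratio [1, 9, 13, 16]. These are statements about values, whereas (2) measures the gradient.

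For marginals, Mena et al. [15] compare the Sinkhorn and Bethe maps empirically. Subadditivity of entropy and the van der Waerden bound give $D(M(S)\|R_0(S))\le-\log\operatorname{per}R_0(S)<n$. This is the best global bound for a map in our classes that we know to follow directly from earlier work. Theorem 2 lowers the constant from 1 to the optimal $\log2$.

The closest inequalities to Lemma 8 are those of Anari and Rezaei [2, Lemma 10], which involves one probability vector, and Nguyen [17, Theorem 1.2], which involves two. Nguyen's inequality yields a sharp upper bound on the permanent of a row-stochastic matrix. Ours has a different linear term and spends only half as much relative entropy, which leaves the other half to be bounded. Anari [1] computed the quantities $q_j$ used below, and also used optimality conditions to compare Gibbs marginals with a regularized Bethe optimizer.

The parity gadget is Dawar and Wilsenach's version [8] of the Cai–Fürer–Immerman construction [5], which they used against exact symmetric computation of the permanent. We add a border that cancels the dependence on parity, and a cycle that turns the small difference in permanents into an error in almost every row. In Proposition 1, the curvature bound appears in [6], and the iteration is relatively smooth mirror descent [14].

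## 7. Limitations

The minimax statement is asymptotic. The constant in Theorem 4 is large, so that theorem says nothing at the widths used in the experiments of [3]. We make no claim about typical scores or training performance. The barriers are not computational hardness results, since randomized sampling approximates $M$ in polynomial time [12]. We do not show that $-1/2$ is the only minimax coefficient. In particular, Sinkhorn's asymptotic constant is known here only to lie between $\log2$ and 1. The minimax loss at orders much larger than $\log n$ also remains open.

## Appendix A. The entropy bound and the row inequality

For a positive probability vector $m$ define

$$e_j=\sum_{\substack{a<a'\\ a,a'\ne j}}m_am_{a'},\qquad q_j=m_j+\frac{e_j}3,\qquad J(m)=\sum_jm_j\log\frac{\sqrt{q_j}}{m_j}.$$

The next lemma combines [2, Section 4] with [1, Equation (30)]. We include its short proof.

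**Lemma 7 (Random-order bound)** *With $M=M(S)$, we have $\Psi(S)\le\langle S,M\rangle+\sum_iJ(M_i)$. Moreover $J(m)\le\log n$.*

**Proof** Let $\sigma$ follow the Gibbs law, so that $\Psi(S)-\langle S,M\rangle$ is its entropy. Reveal the values $\sigma(i)$ in an independent, uniformly random order of the rows. Bound the conditional entropy of $\sigma(i)$ by its cross-entropy against $m=M_i$, restricted to the unused columns and renormalized.

Given $\sigma$, the columns appear in uniformly random order. Let $X_j$ and $Y_j$ be the $m$-masses of the columns before and after $j$ in such an order. Row $i$ then contributes at most $\sum_jm_j\,\mathbb E\log\{(m_j+Y_j)/m_j\}$. By reversal symmetry, the identity $m_j+X_j+Y_j=1$, and Jensen's inequality,

$$2\,\mathbb E\log(m_j+Y_j)=\mathbb E\log\{(m_j+X_j)(m_j+Y_j)\}=\mathbb E\log(m_j+X_jY_j)\le\log q_j.$$

Here $\mathbb EX_jY_j=e_j/3$, because $j$ lies between two other given columns with probability $1/3$. Summing over rows gives the first claim. The second follows from $q_j\le1$. ■

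Put $f(x)=-(2-x)\log(1-x)$.

**Lemma 8 (Row inequality)** *For all positive probability vectors $m,b\in\mathbb R^n$,*

$$\Xi(m,b):=\sum_jm_j\log\frac{q_j\,b_j(1-b_j)}{m_j}+\sum_jf(b_j)\ \le\ h\big(r(b)\big).\tag{9}$$

**Proof** *Step 1: reduction to one coordinate.* Write $r=r(b)$, $\lambda=2r$ and $\rho=r/(1-r)$, so that $\lambda,\rho\in(0,1]$. Set

$$u_j=\frac{\min\{b_j,1-b_j\}}r,\qquad w_j=1-u_j,\qquad y_j=u_j(1+\rho w_j),\qquad s(u)=uf(r)-f(ru).$$

If $\max_jb_j\le\frac12$, then $u_j=2b_j$. Otherwise the largest coordinate has $u_j=1$ and the other $u_j$ sum to 1. In both cases $0<u_j\le1$ and

$$\sum_ju_j=2,\qquad b_j(1-b_j)=r(1-r)y_j,\qquad\sum_jf(b_j)=f(r)+f(1-r)-\sum_js(u_j).$$

Since $\log\{r(1-r)\}+f(r)+f(1-r)=h(r)$, we obtain

$$\Xi(m,b)-h(r)=\sum_j\Big[m_j\log\frac{y_jq_j}{m_j}-s(u_j)\Big].\tag{10}$$

Let $\mu=\sum_{a<a'}m_am_{a'}$. Then $e_j+m_j(1-m_j)=\mu$ for every $j$, and $\sum_jm_j(1-m_j)=2\mu$. Hence

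$$\sum_j\big[w_jm_j(1-m_j)-u_je_j\big]=2\mu-\mu\sum_ju_j=0.$$

Add $\frac49$ times this zero sum to (10), and drop the index $j$. It now suffices to prove, for scalars $m>0$, $e\ge0$ and $0<u\le1$, that

$$T:=m\log\Big\{y\Big(1+\frac e{3m}\Big)\Big\}+\frac49\big[wm(1-m)-ue\big]\ \le\ \frac19\,wu^3\lambda^6\ \le\ s(u).\tag{11}$$

*Step 2: the first inequality in (11).* Put $z=\min\{1,\frac43u\}$. Apply $\log t\le zt-1-\log z$ at $t=1+e/(3m)$. The terms containing $e$ total $(\frac z3-\frac49u)e\le0$, so

$$T\le\Big(a+\frac49w\Big)m-\frac49wm^2,\qquad a=\log\frac yz+z-1.\tag{12}$$

Because $y=(1-w^2)\frac{1+\rho w}{1+w}$ and $\log t\le t-1$,

$$a\le a_0-\frac{(1-\rho)w}{1+w},\qquad a_0=\log\frac{1-w^2}z+z-1.$$

If $w\le\frac14$, then $z=1$ and $a_0\le-w^2$. If $w\ge\frac14$, then

$$a_0=\log\frac{3(1+w)}4+\frac13-\frac43w\le\frac{1-7w}{12}.$$

For $w\ge\frac35$ this gives $a+\frac49w\le\frac1{12}-\frac5{36}w\le0$. Then $T\le0$, which is enough.

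Now let $w\le\frac35$. The convex quadratic $8w^2-7w+1$ is negative at $\frac14$ and at $\frac35$. Hence $a_0\le-\frac23w^2$ on all of $[0,\frac35]$. Using $\frac1{1+w}\ge1-\frac32w$, we get

$$a+\frac49w\le\frac49w\Big(1-\frac32w-\frac94\cdot\frac{1-\rho}{1+w}\Big)\le\frac49w\Big(1-\frac32w\Big)\Big(1-\frac94(1-\rho)\Big).$$

Bernoulli's inequality gives $0<1-\frac32w\le u^{3/2}$. The last factor is at most $\lambda^3$. Indeed, it is negative when $r\le\frac14$. When $r\ge\frac14$ we have $1-\rho=\frac{1-\lambda}{1-r}\ge\frac43(1-\lambda)$, so the factor is at most $1-3(1-\lambda)\le\lambda^3$. Substituting into (12),

$$T\le\frac49w\big(u^{3/2}\lambda^3m-m^2\big)\le\frac19\,wu^3\lambda^6.$$

*Step 3: the second inequality in (11).* We have $f(x)=2x+\sum_{\ell\ge3}c_\ell x^\ell$ with $c_\ell=\frac{\ell-2}{\ell(\ell-1)}$. Therefore

$$s(u)=\sum_{\ell\ge3}c_\ell r^\ell(u-u^\ell)=uw\sum_{\ell\ge3}\sum_{i=0}^{\ell-2}c_\ell2^{-\ell}\,\lambda^\ell u^i.$$

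The weights $c_\ell2^{-\ell}$ on the pairs $(\ell,i)$ have total

$$\kappa=\sum_{\ell\ge3}\frac{\ell-2}\ell\,2^{-\ell}=\frac32-2\log2>\frac19,$$

since $\log2<25/36$. Under the normalized weights, the mean of $\ell$ is $\bar\ell=\kappa^{-1}\sum_{\ell\ge3}(\ell-2)2^{-\ell}=\frac1{2\kappa}<6$. The mean of $i$ is $\bar\imath=(\bar\ell-2)/2<2$. The weighted AM–GM inequality now gives

$$s(u)\ge uw\,\kappa\,\lambda^{\bar\ell}u^{\bar\imath}\ge\tfrac19\,wu^3\lambda^6.\qquad■$$

## Appendix B. Twin scores with opposite marginals

**Lemma 9 (Two-point bound)** *Let $M^0,M^1,B^0,B^1$ be row-stochastic, let $I$ be a set of rows, and let $0\le\varepsilon\le\frac12$. Suppose each $i\in I$ has distinct columns $j_0(i),j_1(i)$ with $M^\nu_{i,j_\nu(i)}\ge1-\varepsilon$ for $\nu=0,1$. Then*

$$\max_\nu D(M^\nu\|B^\nu)\ \ge\ |I|\big[(1-\varepsilon)\log2-h(\varepsilon)\big]-\sum_{i\in I}\big|B^0_{i,j_0(i)}-B^1_{i,j_0(i)}\big|.$$

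**Proof** Fix $i\in I$. Put $x_\nu=B^\nu_{i,j_\nu(i)}$, and let $\delta$ be the $i$th term of the last sum. Merging all columns other than $j_\nu(i)$ cannot increase relative entropy, so row $i$ contributes at least $(1-\varepsilon)\log(1/x_\nu)-h(\varepsilon)$ to $D(M^\nu\|B^\nu)$. Since $x_0+x_1\le1+\delta$, the AM–GM inequality gives $\frac12\log\frac1{x_0x_1}\ge\log2-\delta$. Average over $\nu$ and sum over $i$. Rows outside $I$ contribute nonnegative amounts. ■

Let $\Gamma=(V,E)$ be a connected cubic graph, let $E(v)$ be the set of edges at $v$, and put $N=4|V|$. For a *charge* $c\in\mathbb F_2^V$, define an $N\times N$ zero–one matrix $X_c$ as in [8].

- The rows are the pairs $(v,x)$ with $v\in V$, $x\in\mathbb F_2^{E(v)}$ and $\sum_ex_e=c_v$.
- The columns are the vertices $v\in V$ and the pairs $(e,a)\in E\times\mathbb F_2$.
- Row $(v,x)$ has ones in column $v$ and in the three columns $(e,x_e)$ with $e\in E(v)$.

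Fix an edge $e_0$. Form $\widehat X_c$ by adding a *hub row*, with ones in the columns $(e_0,0)$ and $(e_0,1)$, and a *hub column*, with ones in all $N$ original rows. The entry where the two hubs meet is zero.

**Lemma 10 (Parity gadget)** *The permanent of $X_c$ depends only on the parity $\nu=\sum_vc_v$. Its two values $Z_0,Z_1$ are distinct integers in $[1,4^N]$. The permanent $\widehat Z$ of $\widehat X_c$ does not depend on $c$, and $\max\{Z_0,Z_1\}\le\widehat Z\le6^N$.*

**Proof** Every row and column of $X_c$ has four ones, so $1\le\operatorname{per}X_c\le4^N$. Given a perfect matching of $X_c$, assign the column $(e_0,0)$ to the hub row and send the displaced row to the hub column. This map is injective, so $\operatorname{per}X_c\le\operatorname{per}\widehat X_c$. The product of the row sums gives $\operatorname{per}\widehat X_c\le2\cdot5^N\le6^N$.

Attach variables $z_v$, $y_{e,a}$ and $t$ to the columns, with $t$ for the hub column. Each permanent is the coefficient of the product of its column variables in the product of its rows, read as linear forms. Put

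$$d_e=\tfrac12(y_{e,0}-y_{e,1}),\qquad\zeta_v=t+z_v+\tfrac12\sum_{e\in E(v)}(y_{e,0}+y_{e,1}).$$

Row $(v,x)$ is the form $\zeta_v+\sum_{e\in E(v)}(-1)^{x_e}d_e$. Multiplying the four rows at $v$ gives

$$Q_v+(-1)^{c_v}\,8\zeta_v\prod_{e\in E(v)}d_e,$$

where $Q_v$ is a polynomial in $\zeta_v$ and the squares $d_e^2$ that does not depend on $c$.

Expand the product over $v$ according to the set $V'$ of vertices that take the second summand. If an edge $e$ has exactly one endpoint in $V'$, exchanging $y_{e,0}$ and $y_{e,1}$ negates that term. The exchange fixes the hub row and the monomial being extracted, so the term contributes zero. By connectivity only $V'=\emptyset$ and $V'=V$ remain. The first term does not depend on $c$. Since $8^{|V|}=4^{|E|}$, the second is

$$(-1)^\nu\prod_v\zeta_v\prod_e(y_{e,0}-y_{e,1})^2.$$

It contributes $(-1)^\nu(-2)^{|E|}$ to $\operatorname{per}X_c$. After multiplication by the hub row, each of its monomials has degree at least three in $y_{e_0,0},y_{e_0,1}$. It therefore contributes nothing to $\operatorname{per}\widehat X_c$. ■

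**Lemma 11 (Twin scores)** *Let $C$ be a sufficiently large absolute constant, $k\ge2$, and $n\ge2^{Ck}$. There are normalized scores $S^0,S^1$, a set $I$ of $n-G$ rows with $G+1\le\min\{2^{Ck}\log n,\,n^{1/4}\}$, and distinct columns $j_0(i),j_1(i)$ for each $i\in I$, such that for $\nu=0,1$:*

*(a) $M(S^\nu)_{i,j_\nu(i)}\ge1-2n^{-2}$ for all $i\in I$;*

*(b) for all $i\in I$, the entry $(i,j_\nu(i))$ has the same $k$-type in $S^0$ and in $S^1$;*

*(c) every entry of $M(-S^\nu)$ is at most $2/n$.*

**Proof** *The base graph.* By [4], there is an $\eta>0$ such that, for every large even number of vertices, some cubic graph has at least $\eta|V'|$ edges leaving each set $V'$ of at most half its vertices. Suppose that deleting at most $k+1$ vertices from this graph leaves only components of size at most $|V|/2$. Counting the edges that leave these components gives $\eta(|V|-k-1)\le3(k+1)$. We can therefore choose a connected cubic $\Gamma$ with $|V|=O(k)$ in which every such deletion leaves a component of size greater than $|V|/2$. Call it the *giant component*.

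Take $N,Z_0,Z_1,\widehat Z$ from Lemma 10, and set

$$g=\lceil4^{N+1}\log n\rceil,\qquad G=g(N+1),\qquad\omega=\sqrt{Z_0Z_1}/\widehat Z\in[6^{-N},1].$$

Then $G+1\le2^{O(k)}\log n$. A large $C$ gives the stated bounds on $G$, and makes $n$ large enough for the estimates below.

*The cycle.* Arrange $g$ *gadget cells* and $n-G$ *plain cells* in a cyclic order. A plain cell is the $1\times1$ block $[1]$, and its row and column are its hubs. A gadget cell is a block $\widehat X_c$, built on its own copy of $\Gamma$, with the hub row multiplied by $\omega$. From now on $c$ denotes a charge on the disjoint union of the $g$ copies.

Let $W_c$ be the block-diagonal matrix of the cells, together with a *link* entry of weight 1 from the hub row of each cell to the hub column of the next. Its nonzero entries lie in $[6^{-N},1]$. There are at most 5 in each row, at most $N+1$ in each column, and at most $3n$ in total. Let $I$ be the set of plain rows.

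*Normalization.* Define $T_c=K+\log W_c$ on the support of $W_c$ and $T_c=0$ elsewhere, and put $S_c=\Pi T_c$. Every row $(v,x)$ of $T_c$ sums to $5K$. The other row sums, the column sums and the multiset of entries do not depend on $c$. Consequently $\|S_c\|_F$ does not depend on $c$, and any two matrices $S_c,S_{c'}$ agree on the indices they share.

At $K=\sqrt n/2$ the entries of $T_c$ lie in $[0,K]$, so $\|S_c\|_F\le K\sqrt{3n}<n$. The indicator matrix of the support is not a sum of row and column constants, so $\|S_c\|_F\to\infty$ as $K\to\infty$. Fix $K\ge\sqrt n/2$ with $\|S_c\|_F=n$.

Let $c^0=0$, let $c^1$ be nonzero at exactly one vertex of each copy, and put $S^\nu=S_{c^\nu}$. Number the rows and columns so that each hub has the same number in both matrices.

*Part (a).* The Gibbs law of $S^\nu$ has weights $W_{c^\nu}$, with zeros replaced by $e^{-K}$. Each cell has equally many rows and columns, one outgoing link and one incoming link. A permutation inside the support therefore uses all links or none. These two states have total weights

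$$Z_\nu^g\qquad\text{and}\qquad(\omega\widehat Z)^g=(Z_0Z_1)^{g/2},$$

both at least 1. Their ratio is $(Z_\nu/Z_{1-\nu})^{g/2}$. Lemma 10 gives $|\log(Z_0/Z_1)|\ge4^{-N}$, so this ratio is at least $n^2$ for one value of $\nu$ and at most $n^{-2}$ for the other. Let $j_\nu(i)$ be the column of the plain row $i$ in the heavier state of $S^\nu$. One of $j_0(i),j_1(i)$ is the row's own hub column, and the other is the next hub column.

Now consider permutations with exactly $\ell\ge1$ entries outside the support. There are at most $n^{2\ell}$ choices for these entries, and at most $5^G$ choices for the remaining gadget rows. The support edges at plain rows form a forest, so the remaining rows can be matched to the remaining columns in at most one way. The total weight of all these permutations is at most

$$5^G\sum_{\ell\ge1}(n^2e^{-K})^\ell\le n^{-2},$$

because $G\le n^{1/4}$ and $K\ge\sqrt n/2$. This proves (a).

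*Part (b).* We follow the argument of [5]. For a set $F$ of edges in the copies of $\Gamma$, let $\partial F$ be its vector of degrees modulo 2. Define

$$\varphi_F(e,a)=(e,\,a+\mathbf 1_F(e)),\qquad\varphi_F(v,x)=(v,\,x+\mathbf 1_F|_{E(v)}),$$

and let $\varphi_F$ fix all other indices. This relabeling carries $S_c$ to $S_{c+\partial F}$.

Give each index other than a hub a *site*. The site of a row $(v,x)$ or a column $v$ is $v$, and the site of a column $(e,a)$ is a fixed endpoint of $e$. Let $\Sigma(\mathbf u)$ be the set of sites in a tuple $\mathbf u$. Call a $k$-tuple $\mathbf u$ of $S^0$ and a $k$-tuple $\mathbf u'$ of $S^1$ *paired* if some $F$ satisfies two conditions:

- the charge $c^1+\partial F$ is nonzero at exactly one vertex of each copy, and that vertex lies in the copy's giant component after $\Sigma(\mathbf u)$ is deleted;
- $\mathbf u'=\varphi_F(\mathbf u)$.

The indices in $\mathbf u$ are then shared by $S^0$ and $S_{c^1+\partial F}$, and $\varphi_F$ carries the latter matrix to $S^1$. Paired tuples thus have equal initial colors.

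Given paired tuples and a site $s$, consider the copy containing $s$. Its giant component after deleting $\Sigma(\mathbf u)\cup\{s\}$ lies inside its giant component after deleting $\Sigma(\mathbf u)$. Choose a path within the larger component from the charged vertex to a vertex of the smaller one. Let $F_s$ be the symmetric difference of $F$ and this path. This moves the charge to the end of the path. No edge of the path meets $\Sigma(\mathbf u)$, so $\varphi_{F_s}(\mathbf u)=\mathbf u'$.

Send each index $w$ with site $s$ to $w'=\varphi_{F_s}(w)$, and each hub to itself. This is a bijection on the indices of each site, hence between the index sets of $S^0$ and $S^1$. For every coordinate $a$, the tuples $\mathbf u[a\leftarrow w]$ and $\mathbf u'[a\leftarrow w']$ are paired, by $F_s$ or, for a hub, by $F$. Here we use that deleting fewer vertices only enlarges the giant component. Induction on (3) shows that paired tuples have equal colors in every round. A tuple of hubs is paired with itself by $F=\emptyset$, which proves (b).

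*Part (c).* The Gibbs law of $-S^\nu$ has weights $e^{-T_{c^\nu}}$. These equal 1 outside the support and are at most 1 on it. Fix $(i,j)$ and a permutation $\sigma$ with $\sigma(i)=j$. At least $n-2(N+1)\ge n/2$ rows $i'$ have both $(i,\sigma(i'))$ and $(i',j)$ outside the support. Exchanging the columns of $i$ and such an $i'$ does not decrease the weight. The resulting permutation determines $i'$, as the row assigned to $j$, and hence determines $\sigma$. Therefore $\frac n2M(-S^\nu)_{ij}\le1$. ■

## Appendix C. Proofs of the main statements

We use two published facts. The entropy $H_{-1}$ is concave on $\mathcal B_n$ [20]. It vanishes at the vertices, so it is also nonnegative. Second, by [11],

$$\Psi(S)\ge\langle S,B\rangle+H_{-1}(B)\qquad\text{for all }S\text{ and all }B\in\mathcal B_n.\tag{13}$$

**Regularity (Proposition 1).** Write $H_\gamma=(1+\gamma)H_0+|\gamma|H_{-1}$. For a positive probability vector $b$ and a vector $z$ with zero sum,

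$$\sum_jz_j^2/b_j\ge\|z\|_1^2\ge2\|z\|_2^2.$$

Thus $H_\gamma$ is $2(1+\gamma)$-strongly concave on $\mathcal B_n$, which gives uniqueness and the Lipschitz bound. At a matrix with a zero entry, $H_0$ has infinite slope toward $U$. The maximizer $B=R_\gamma(S)$ is therefore positive, and stationarity reads

$$\Pi S=\Pi\big(\log B-\gamma\log(1-B)\big).\tag{14}$$

For positive $X,Y\in\mathcal B_n$ put $D^c(X\|Y)=D(1-X\|1-Y)\ge0$. The difference $D-D^c$ is the Bregman divergence of $-H_{-1}$, so $D^c\le D$. Subtract the stationarity conditions for $B$ and $B_{t+1}$, and take the inner product with $B-B_{t+1}$:

$$\begin{aligned}D(B\|B_{t+1})+D(B_{t+1}\|B)&=|\gamma|\big[D^c(B\|B_t)-D^c(B_{t+1}\|B_t)+D^c(B_{t+1}\|B)\big]\\&\le|\gamma|\big[D(B\|B_t)+D(B_{t+1}\|B)\big].\end{aligned}$$

Hence $D(B\|B_{t+1})\le|\gamma|D(B\|B_t)$. Also $D(B\|U)\le n\log n$.

For the order, call a score-dependent array $A(u,v)$ on $\Omega^2$ *typed* if its value is determined by the color sequence of $(u,v)$. The score, extended by zero, is typed. So are the indicators of equality and of being a row or a column. Entrywise functions and pointwise limits preserve the property, and so do transposes, by induction on (3).

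The joint refinement of any two scores stabilizes after finitely many rounds. If $(u,v)$ and $(u',v')$ have equal color sequences, (3) therefore gives a bijection $w\mapsto w'$ that matches the sequences of $(u,w)$ and $(w,v)$ with those of $(u',w')$ and $(w',v')$. Hence matrix products of typed arrays are typed, including row and column sums. Sinkhorn scaling is a limit of row and column normalizations, so every $B_t$ has order 2. So does the limit $R_\gamma$. ■

**Certificate (Theorem 2).** We prove a more general bound. Let $\beta\ge1$, $B=R_{-1/2}(\beta S)$ and $M=M(S)$, and put $\Delta=\sum_iJ(M_i)-H_{-1}(B)$. Lemma 7 and (13) give

$$\langle S,B-M\rangle\le\Delta\le n\log n.$$

The rows and columns of $B-M$ sum to zero, so (14) gives

$$2\beta\langle S,B-M\rangle=\big\langle2\log B+\log(1-B),\,B-M\big\rangle.$$

Let $q_{ij}$ denote $q_j$ for the row $M_i$. Expanding the definitions,

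$$2\Delta-2\beta\langle S,B-M\rangle=\sum_{ij}M_{ij}\log\frac{q_{ij}B_{ij}^2(1-B_{ij})}{M_{ij}^2}+\sum_{ij}f(B_{ij})=\sum_i\Xi(M_i,B_i)-D(M\|B).$$

The left side is at least $-2(\beta-1)\Delta$. Lemma 8 now yields

$$D(M\|B)\le\sum_ih\big(r(B_i)\big)+2(\beta-1)\,n\log n.\tag{15}$$

Theorem 2 is the case $\beta=1$. ■

**Smoothness (Theorem 3).** Put $\varepsilon=L/n\le\frac13$ and $\Lambda=\log(n/L)>1$. Let $S^0$ and $S^1$ have zero diagonal. At the positions $(i,i+1)$ modulo $n$, give them the entries $-\Lambda/n$ and $\Lambda/n$ respectively. Set all other entries to $-K$.

As $K\to\infty$, the probability of the identity under $S^0$ and that of the cyclic shift under $S^1$ both tend to $1/(1+\varepsilon)>1-\varepsilon$. Fix $K$ so that both exceed $1-\varepsilon$. Since $\|S^0-S^1\|_F=2\Lambda/\sqrt n$, the Lipschitz bound and Cauchy–Schwarz give

$$\sum_i|R(S^0)_{ii}-R(S^1)_{ii}|\le2L\Lambda.$$

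By Lemma 9, $\mathcal L(R)\ge n\log2-L\log2-nh(\varepsilon)-2L\Lambda$. Finally $nh(\varepsilon)\le L\Lambda+L$ and $\Lambda>1$, which gives (5). ■

**Symmetry (Theorem 4).** If $n<2^{Ck}$, the right side of (6) is negative and there is nothing to prove. Otherwise take the scores of Lemma 11. By part (b), a map of order $k$ has the same value on both scores at every entry $(i,j_\nu(i))$. Lemma 9 with $\varepsilon=2n^{-2}$ then gives, on one of the two scores, a loss of at least

$$(n-G)\big[(1-\varepsilon)\log2-h(\varepsilon)\big]\ge n\log2-G-1.$$

This proves (i).

For (ii), let $P^\nu$ be the zero–one matrix marking the entries $(i,j_\nu(i))$ with $i\in I$. Parts (a) and (c) of Lemma 11 give

$$\|M(S^\nu)-P^\nu\|_F^2\le G+1\le n^{1/4},\qquad\|M(-S^\nu)\|_F^2\le2.$$

Since $\|P^\nu\|_F^2=|I|\ge n/2$, the unit vector along $M(S^\nu)-M(-S^\nu)$ is within $O(n^{-3/8})$ of $P^\nu/\sqrt{|I|}$. The matrices $P^0$ and $P^1$ have disjoint supports, so part (b) gives

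$$\langle d(S^0),P^0\rangle+\langle d(S^1),P^1\rangle=\langle d(S^0),P^0+P^1\rangle\le\sqrt{2|I|}.$$

One of the two cosines is therefore at most $2^{-1/2}+O(n^{-3/8})$. The implied constant is absolute, so we may take $C$ to exceed it. ■

**Curvature match (Proposition 6).** We have $1\le\beta_n\le\min\{\frac98,\,1+\frac1{2n}\}$. Proposition 1 gives the order and the Lipschitz bound, and (15) gives the loss bound.

On matrices with zero row and column sums, the Hessian of $-H_{-1/2}$ at $U$ is $\frac{n(n-3/2)}{n-1}$ times the identity. By (14) and the inverse function theorem, $R^\star$ is analytic near zero, with $R^\star(0)=U$ and derivative $\Pi/(n-1)$. The map $M$ has the same value and derivative at zero [3, Proposition 1]. Their difference therefore starts at degree two, and its odd part starts at degree three.

For Rook we use the two-matching calculation of [7]. Take $\lfloor n/2\rfloor$ diagonal blocks $\left(\begin{smallmatrix}1/2&0\\0&1/2\end{smallmatrix}\right)$, one further block $[0]$ if $n$ is odd, and the score $-K$ elsewhere. The entropy is continuous and bounded, so as $K\to\infty$ the output converges to the unique maximizer supported on the blocks.

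On a $2\times2$ block with diagonal mass $t$, the objective is $t+2(1+\gamma_n)h(t)=t+\frac2nh(t)$. Its maximizer has $1-t=1/(1+e^{n/2})$, whereas the exact off-diagonal mass tends to $1/(1+e)$. In the limit, each of at least $n-1$ rows loses at least

$$\frac n{2(1+e)}-\log2\ge\frac n8-1.\qquad■$$
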